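# SEED METHODS FOR MULTIPLE LINEAR SYSTEMS WITH COMMUTING COEFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shifted systems $(A+\mu I)x=b$ can all be solved with the matrix-vector products of one conjugate gradient (CG) run. We ask whether this survives when $I$ is replaced by a matrix $B$ that merely shares its unknown eigenvectors with $A$. We show that it does, in exact arithmetic and for a common right-hand side. Let $A$ and $B$ be commuting positive semidefinite matrices, and let the spectrum of $A+\mu B$ lie in a known interval $[1,\kappa]$ for $1\le\mu\le\gamma$. Then $O(\sqrt\kappa\log(1/\epsilon))$ products give the solutions for all these $\mu$ to relative accuracy $\epsilon$. The optimal worst-case count is asymptotic to the CG count $\frac12\sqrt\kappa\log(1/\epsilon)$ as $\epsilon\to0$ and $\gamma/\kappa\to0$. For $p$ parameters, with $p$ and $\gamma>1$ fixed, the optimal order is $\sqrt\kappa\log(1/\epsilon)+\log^p(1/\epsilon)$. We also find the optimal order for finitely many matrices that commute with a seed matrix and are spectrally equivalent to it. The lower bounds apply to all adaptive randomized algorithms. No claim is made about floating point stability.

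**Key words.** multiple linear systems, seed method, commuting matrices, Krylov space, matrix-vector complexity

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

We count the matrix-vector products needed to solve

$$A^{(i)}x^{(i)}=b,\qquad 1\le i\le s, \tag{1}$$

where the $A^{(i)}$ are real symmetric positive definite matrices of order $n$. We also consider the continuous family

$$A(\mu)x(\mu)=b,\qquad A(\mu)=B_0+\mu_1B_1+\dots+\mu_pB_p,\qquad \mu\in[1,\gamma]^p. \tag{2}$$

For $p=1$, this is the problem of computing all Tikhonov regularized solutions over a range of parameters. Throughout, $0<\epsilon\le1/2$ is the relative accuracy and $L=\ln(2/\epsilon)$. One system with condition number $\kappa$ costs about $\frac12\sqrt\kappa L$ CG steps.

In [5], Chan and Ng extended the seed method to systems with different coefficient matrices. One system, the seed, is solved by CG, and its Krylov subspace is reused for the others. They singled out the situation in which the matrices have the same eigenvectors, and analyzed it for $A+\mu I$. For these matrices and a common right-hand side, all the Krylov subspaces coincide, so one CG run serves every $\mu$; see Frommer and Maass [10]. Chan and Ng also pointed to the more general systems $A+\mu B$, whose Krylov subspaces do not coincide.

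Methods for the more general systems include recycling [14], tensor and compound Krylov methods [15, 1], and linearizations that require a linear solve at each step [7]. The best worst-case bound that we know for (2) with $p=1$ comes from reduced bases. It suffices to compute $O(L\log 2\gamma)$ of the solutions (see [18] and [2, Corollary 4.2]), which takes $O(\sqrt\kappa L^2\log2\gamma)$ products. For (1), separate CG runs take $O(s\sqrt\kappa L)$ products. We have found no earlier improvement of these bounds that uses only commutativity. For one system, order $\sqrt\kappa L$ is known to be necessary for deterministic [6, 20] and randomized [9, 23] algorithms.

In this paper, we ask whether common eigenvectors alone make a whole family as cheap as one system. They occur, for example, in Kronecker sums $K_1\otimes I+\mu I\otimes K_2$ and in combinations of the upper and lower Hodge Laplacians. Write $X\preceq Y$ when $Y-X$ is positive semidefinite, and let $1\le\gamma\le\kappa$ be known. We consider two problems.

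*Problem I* is (1), with a seed matrix $Z=A^{(1)}$ such that

$$A^{(i)}Z=ZA^{(i)},\qquad I\preceq A^{(i)}\preceq Z\preceq\kappa I,\qquad Z\preceq\gamma A^{(i)}. \tag{3}$$

*Problem II* is (2), with commuting positive semidefinite matrices $B_0,\dots,B_p$ such that

$$I\preceq A(1,\dots,1),\qquad Z:=A(\gamma,\dots,\gamma)\preceq\kappa I. \tag{4}$$

We show that, in exact arithmetic and for small $\epsilon$, the optimal numbers of products have the following orders.

| Problem | Optimal order | Conditions |
|---|---|---|
| I | $(\sqrt\kappa+s\sqrt\gamma)L$ | $\gamma\ge2$ |
| II, $p=1$ | $\sqrt\kappa L$ | $\kappa\ge2$ |
| II, any $p$ | $\sqrt\kappa L+L^p$ | $\kappa\ge2$, $\gamma>1$; constants depend on $p,\gamma$ |

The second line removes the factor $L\log2\gamma$ from the reduced basis bound. Moreover, if $\epsilon\to0$ and $\gamma/\kappa\to0$, the whole one-parameter family costs $1+o(1)$ times the worst-case cost of one system.

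Section 2 derives the two methods and section 3 analyzes them. Section 4 proves the matching lower bounds, and section 5 discusses limitations.

## 2. Derivation of the algorithms

Projection onto the seed subspace $\mathcal K_{m+1}=\operatorname{span}\{b,Zb,\dots,Z^mb\}$ cannot suffice. For instance, this subspace is a line when $Z$ is a multiple of $I$. We use it instead to supply the coefficients in Horner's rule.

Let $X$ commute with $Z$, and let $f(x,z)=\sum_kx^kf_k(z)$ have degree at most $m$ in $z$. Then

$$f(X,Z)b=f_0(Z)b+X\bigl(f_1(Z)b+X(f_2(Z)b+\cdots)\bigr). \tag{5}$$

Every vector $f_k(Z)b$ lies in $\mathcal K_{m+1}$. Hence, after $m$ seed products, each such $f$ and each such $X$ cost only $\deg_xf$ further products. This arrangement resembles that of Paterson and Stockmeyer [21].

We need a polynomial $f$ that approximates $1/x$ and has low degree in $x$. For $0<a<c$, let

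$$R_k^{[a,c]}(x)=T_k\!\left(\frac{c+a-2x}{c-a}\right)\Big/\,T_k\!\left(\frac{c+a}{c-a}\right),$$

where $T_k$ is the Chebyshev polynomial. For $a=c$, set $R_k^{[a,c]}(x)=(1-x/c)^k$. This polynomial equals $1$ at $0$, has all its zeros in $[a,c]$, and satisfies

$$|R_k^{[a,c]}(x)|\le\operatorname{sech}\bigl(2k\sqrt{a/c}\bigr)\le2e^{-2k\sqrt{a/c}},\qquad a\le x\le c. \tag{6}$$

Given $\theta>0$, put

$$d=\bigl\lceil\theta\sqrt{\kappa/\gamma}\,\bigr\rceil,\qquad \ell=\bigl\lceil\tfrac12\sqrt\gamma L\coth\theta\bigr\rceil,\qquad a=\frac{1-\operatorname{sech}2\theta}{\gamma},\qquad c=1+\operatorname{sech}2\theta.$$

Define polynomials $q$ and $P$ by

$$zq(z)=1-R_d^{[\gamma,\kappa]}(z),\qquad xP(x,z)=1-R_\ell^{[a,c]}\bigl(xq(z)\bigr). \tag{7}$$

*Method I* computes $\hat x^{(i)}=P(A^{(i)},Z)b$ by (5). For one system, this is Chebyshev iteration with a polynomial preconditioner, as in [13]. Related ways of separating the counts for two operators appear in inner-outer iterations [11] and gradient sliding [16]. Here commutativity lets all the systems share the inner work.

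For Problem II, we cover the parameter set by small boxes. In a box with upper corner $\nu$, write $X=A(\nu)$ and $A(\mu)=X-E$. The truncated Neumann series is

$$\sum_{k=0}^{K-1}E^kX^{-k-1}b=\sum_{k=0}^{K-1}E^kX^{K-1-k}\,(X^{-K}b). \tag{8}$$

Only one vector, $X^{-K}b$, involves an inverse. We approximate it by $H(X,Z)b$, where

$$H=\sum_{j=K}^N\binom Nj x^{j-K}P^j(1-xP)^{N-j} \tag{9}$$

and $P$ is built for a fixed tolerance.

It remains to apply all monomials of degree $K-1$ to this vector, where $K$ is of order $L$. For $p=1$, applying them separately takes order $K^2$ products. Recursive halving, as in checkpointing [12], takes order $K\log K$. To reach order $K$, we replace the powers $x^j$ by the polynomials

$$U_{-1}=0,\qquad U_0=1,\qquad U_{j+1}(x)=xU_j(x)-\delta U_{j-1}(x), \tag{10}$$

with a small $\delta>0$. Unlike the recurrence for $x^j$, this one can be run backward without solving a linear system. Reversal of recurrences with momentum is used in [17], and division by a small perturbation parameter is familiar from approximate bilinear algorithms [3].

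We call the resulting algorithm *Method II*. Its parameters are fixed in the proof of Theorem 3.5. Table 1 summarizes both methods.

**Table 1.** *The two methods and their numbers of products.*

| Stage | Method I | Method II |
|---|---|---|
| Once | Generate $\mathcal K_{m+1}$: $m$ products | Generate $\mathcal K_{m+1}$: $m$ products |
| Per system or box | Evaluate $P(A^{(i)},Z)b$ by (5): $\ell-1$ products | Evaluate $y=H(X,Z)b$ by (5): at most $N\ell$ products |
| Per box | | Form the vectors (15): at most $4K^p$ products |
| Per value of $\mu$ | | Combine them by (16): no products |

## 3. Analysis of the methods

We measure accuracy in the energy norm $\|v\|_A=(v^TAv)^{1/2}$, requiring

$$\|x-\hat x\|_A\le\epsilon\|x\|_A \tag{11}$$

for each system $Ax=b$. Both methods return $\hat x=\mathcal Pb$, where $\mathcal P$ commutes with $A$ and $\|I-A\mathcal P\|_2\le\epsilon$. This gives (11), and it also gives $\|b-A\hat x\|_2\le\epsilon\|b\|_2$.

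**Lemma 3.1.** *The polynomial $P$ in (7) satisfies $|1-xP(x,z)|\le\epsilon$ on*

$$\Omega_\gamma=\{(x,z):1\le x\le z\le\kappa,\ z\le\gamma x\}.$$

*Its degrees satisfy*

$$\deg_xP\le\ell-1\le\tfrac12\sqrt\gamma L\coth\theta,\qquad \deg_zP\le\tfrac12\sqrt\kappa L\,\theta\coth\theta+\theta\sqrt\kappa. \tag{12}$$

*Proof.* Write $R=R_d^{[\gamma,\kappa]}$. By (6), $|R|\le\operatorname{sech}2\theta$ on $[\gamma,\kappa]$. We claim that $xq(z)\in[a,c]$ on $\Omega_\gamma$.

If $z\ge\gamma$, the claim follows from $xq(z)=(x/z)(1-R(z))$ and $1/\gamma\le x/z\le1$.

Suppose $z<\gamma$. On $[0,\gamma]$, the polynomial $R$ is a product of nonnegative decreasing linear factors, so it is nonnegative and convex. Therefore $q(z)=(R(0)-R(z))/z$ is nonincreasing on $(0,\gamma]$. It follows that

$$a\le q(\gamma)\le q(z)\le xq(z)\le zq(z)\le1,$$

which proves the claim.

Since $\sqrt{a/c}=\tanh\theta/\sqrt\gamma$, (6) gives $|1-xP|\le2e^{-L}=\epsilon$. Finally, $P$ is a linear combination of the terms $x^{k-1}q(z)^k$ with $1\le k\le\ell$. Thus $\deg_xP\le\ell-1$ and $\deg_zP\le\ell(d-1)$. Now (12) follows from $d-1\le\theta\sqrt{\kappa/\gamma}$. $\square$

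**Theorem 3.2.** *Assume (3), and let $\theta>0$. Method I solves all the systems (1) to accuracy $\epsilon$ using*

(a) *at most $\frac12\sqrt\kappa L\,\theta\coth\theta+\theta\sqrt\kappa$ products with $Z$, performed once, and*

(b) *at most $\frac12\sqrt\gamma L\coth\theta$ products with each $A^{(i)}$.*

*Proof.* The matrices $A^{(i)}$ and $Z$ have a common orthonormal eigenbasis. By (3), their pairs of eigenvalues lie in $\Omega_\gamma$. Apply Lemma 3.1 and (5). $\square$

The count in (b) does not involve $\kappa$. Up to the factor $\coth\theta$, it is the usual CG bound with the exact preconditioner $Z^{-1}$. As $\theta\to0$, the count in (a) tends to the usual CG bound for the seed system alone.

The next two lemmas justify the two additional steps of Method II.

**Lemma 3.3.** *Let $\lambda\ge4$ and $N\ge K\ge1$. Construct $P$ with $\theta=1/\lambda$ and tolerance $2e^{-\lambda}$, and define $H$ by (9). Then*

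$$|1-x^KH(x,z)|\le e^{\lambda K-(\lambda-2)N}\quad\text{on }\Omega_\gamma.$$

*Moreover, $\deg_zH\le\frac12(1+3\lambda^{-2})\sqrt\kappa\,\lambda N$ and $\deg_xH\le C_\lambda\sqrt\gamma\,N$, where $C_\lambda$ depends only on $\lambda$.*

*Proof.* Put $\zeta=2e^{-\lambda}<1$. The binomial theorem gives

$$1-x^KH=\sum_{j<K}\binom Nj(xP)^j(1-xP)^{N-j}.$$

On $\Omega_\gamma$, we have $|1-xP|\le\zeta$ and $|xP|\le2$. The sum is therefore bounded in modulus by $3^N\zeta^{N-K}\le6^Ne^{-\lambda(N-K)}$, and $6<e^2$.

By (9), $\deg_zH\le N\deg_zP$ and $\deg_xH\le N\ell$. The degree bounds follow from (12), with $L$ replaced by $\lambda$, and from $\theta\coth\theta\le1+\theta^2/3$. $\square$

**Lemma 3.4.** *Let $X$ and $Y$ commute, let $y$ be a vector, and let $r\ge0$ be an integer.*

(a) *For every $\delta>0$, all the vectors $g_k=Y^kU_{r-k}(X)y$, $0\le k\le r$, can be computed with at most $4r$ products.*

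(b) *For $x\ge1$, we have $|x^{-j}U_j(x)-1|\le e^{\delta j}-1$.*

*Proof.* (a) The case $r=0$ is trivial. Otherwise, compute $U_j(X)y$ for $j\le r$ by (10), using $r$ products. This gives $g_0$, and one more product gives $g_1$.

For $1\le k<r$, write (10) as $\delta U_{r-k-1}=xU_{r-k}-U_{r-k+1}$. Evaluate at $X$, apply to $y$, and multiply by $Y^{k+1}$. Since $X$ and $Y$ commute,

$$g_{k+1}=\delta^{-1}Y(Xg_k-Yg_{k-1}). \tag{13}$$

Each remaining vector thus costs three products.

(b) Induction in (10) gives $U_j(x)=\sum_{0\le i\le j/2}(-\delta)^i\binom{j-i}{i}x^{j-2i}$. Now use $\binom{j-i}{i}\le j^i/i!$. $\square$

**Theorem 3.5.** *Assume the hypotheses of Problem II, let $\eta>0$, and put $\Gamma=1+\ln\gamma$. Method II uses at most*

$$\tfrac12(1+\eta)\sqrt\kappa L+C\bigl(\sqrt\kappa+\sqrt\gamma\,\Gamma^{p-1}L+\Gamma^pL^p\bigr) \tag{14}$$

*products with linear combinations of $B_0,\dots,B_p$, where $C$ depends only on $\eta$ and $p$. It then gives $x(\mu)$ to accuracy $\epsilon$, for every $\mu\in[1,\gamma]^p$, without further products.*

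*Proof.* Choose $\lambda\ge4$ so that $(1+3\lambda^{-2})(\lambda+1)/(\lambda-2)\le1+\eta$. Set

$$\epsilon_1=\epsilon/4,\qquad L_1=\ln(1/\epsilon_1),\qquad \beta=e^{-\lambda^2},$$

$$K=\Bigl\lceil\frac{L_1}{\lambda^2}\Bigr\rceil,\qquad N=\Bigl\lceil\frac{L_1+\lambda K}{\lambda-2}\Bigr\rceil,\qquad \delta=\frac{\ln(1+\epsilon_1)}{K}.$$

Then $\beta^K\le\epsilon_1$, $K\le N$, and $\lambda N\le\frac{\lambda+1}{\lambda-2}L_1+3\lambda$. In particular, $K$ and $N$ are $O(L)$.

*The boxes.* Let $i_*$ be the largest integer with $\gamma(1-\beta)^{i_*}\ge1$. Consider the corners $\nu$ with $\nu_l=\gamma(1-\beta)^{i_l}$ and $0\le i_l\le i_*$. The boxes $\prod_l[(1-\beta)\nu_l,\nu_l]$ cover $[1,\gamma]^p$, and $i_*+1\le\Gamma/\beta$.

Fix a corner, and put $X=A(\nu)$ and $\gamma_\nu=\gamma/\min_l\nu_l$. By (4) and semidefiniteness,

$$I\preceq X\preceq Z\preceq\kappa I,\qquad Z\preceq\gamma_\nu X.$$

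Take $H$ from Lemma 3.3 with $\gamma_\nu$ in place of $\gamma$, and compute $y=H(X,Z)b$. The choice of $N$ gives

$$X^Ky=(I-\Psi)b,\qquad \Psi=I-X^KH(X,Z),\qquad \|\Psi\|_2\le\epsilon_1.$$

Next compute the vectors

$$B_1^{k_1}\cdots B_p^{k_p}\,U_{K-1-k_1-\dots-k_p}(X)\,y,\qquad k_1+\dots+k_p\le K-1. \tag{15}$$

To do so, first form the vectors $B_2^{k_2}\cdots B_p^{k_p}y$. There are at most $K^{p-1}$ of them, and each costs at most one product. Then apply Lemma 3.4(a) to each, with $Y=B_1$. The total is at most $4K^p$ products.

*The error.* For $\mu$ in this box, let $E=\sum_l(\nu_l-\mu_l)B_l$ and

$$\hat x(\mu)=\sum_{k=0}^{K-1}E^kU_{K-1-k}(X)\,y. \tag{16}$$

By the multinomial theorem, this is a linear combination of the vectors (15) with known coefficients.

Put $G=EX^{-1}$, so that $0\preceq G\preceq\beta I$ and $A(\mu)=(I-G)X$. By Lemma 3.4(b),

$$U_{K-1-k}(X)=X^{K-1-k}(I+F_k),\qquad \|F_k\|_2\le\epsilon_1.$$

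Consequently,

$$A(\mu)\hat x(\mu)=\Bigl[I-G^K+(I-G)\sum_{k<K}G^kF_k\Bigr](I-\Psi)b.$$

All these matrices are diagonal in one orthonormal basis. Since $(1-g)\sum_{k<K}g^k\le1$ for $0\le g\le1$, the bracket differs from $I$ by at most $2\epsilon_1$ in norm. The matrix acting on $b$ therefore differs from $I$ by at most $\epsilon_1+2\epsilon_1(1+\epsilon_1)\le\epsilon$.

*The count.* The bound on $\deg_zH$ is the same for every box. One seed subspace therefore serves all boxes, with

$$m\le\tfrac12(1+3\lambda^{-2})\sqrt\kappa\,\lambda N\le\tfrac12(1+\eta)\sqrt\kappa L+O(\sqrt\kappa).$$

The Horner evaluations cost $O\bigl(L\sum_\nu\sqrt{\gamma_\nu}\bigr)$. Since $\gamma_\nu=(1-\beta)^{-\max_li_l}$,

$$\sum_\nu\sqrt{\gamma_\nu}\le p(i_*+1)^{p-1}\sum_{i=0}^{i_*}(1-\beta)^{-i/2}=O(\Gamma^{p-1}\sqrt\gamma).$$

The vectors (15) cost $4K^p(i_*+1)^p=O(\Gamma^pL^p)$ products in all. Adding the three counts gives (14). $\square$

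### 3.1. Special cases

*Case 1.* Consider the Tikhonov family $(A+\mu B)x=b$, for which $p=1$. Since $\Gamma\le2\sqrt\gamma$, the bound (14) becomes

$$\tfrac12(1+\eta)\sqrt\kappa L+C_\eta\bigl(\sqrt\kappa+\sqrt\gamma L\bigr), \tag{17}$$

which is $O(\sqrt\kappa L)$.

The assumption $\gamma\le\kappa$ loses no generality here. Suppose that (4) holds with $\gamma>\kappa>1$. Then $B'=\frac{\gamma-1}{\kappa-1}B\preceq I$, so $A'=A+B-B'$ is positive semidefinite. The same family can be written as $A'+\mu'B'$ with $1\le\mu'\le\kappa$.

*Case 2.* Suppose that the right-hand sides vary within a known subspace of dimension $r$. Both methods are linear in $b$, and their error bounds are operator norm bounds. Method I then needs $r$ seed subspaces, while its cost per system is unchanged. Method II is run once for each basis vector of the subspace.

## 4. Lower bounds

An algorithm knows $b$, $\kappa$, $\gamma$, and $\epsilon$, but accesses the matrices only through products. In Problem I, a product involves one $A^{(i)}$. In Problem II, it involves one linear combination of the $B_l$. All other operations are exact and free, and the algorithm may be adaptive and randomized.

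Let $\mathcal T_{\rm I}$ and $\mathcal T_{\rm II}$ be the least numbers of products with which some algorithm attains (11) for the entire family, with probability at least $2/3$, on every instance of every order $n$. Put

$$J(\kappa)=\tfrac12(\sqrt\kappa-1)\ln(1/\epsilon)-1.$$

We first treat one system. The argument is the Wishart method of Braverman, Hazan, Simchowitz, and Woodworth [4]. We include it because we need the constant $\frac12$; compare [9, Theorem 1.3], which gives $\frac14$ for the residual norm.

**Lemma 4.1.** *Let $\kappa>1$. There are random matrices $W$ of orders $n\to\infty$ such that $I\preceq W\preceq\kappa I$ with probability tending to $1$, and the following holds. For a fixed $b\ne0$, the probability of solving $Wx=b$ to accuracy (11) with fewer than $J(\kappa)$ products tends to $0$, uniformly over algorithms.*

*Proof.* Let $t<J(\kappa)$ be the number of products. Since $\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac2{\sqrt\kappa-1}$, we can choose $0<\rho<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ with $\rho^{t+1}>\epsilon$.

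Let $S$ be a standard Wishart matrix of order $n$ with $n'$ degrees of freedom, where $n/n'\to\rho^2$. The extreme eigenvalues of $S/n'$ lie between $(1-\rho)^2-o(1)$ and $(1+\rho)^2+o(1)$ with probability tending to $1$ [8, Theorem II.13]. We take $W$ to be a suitable deterministic multiple of $S$. Relative errors are unaffected by this scaling.

We use two facts [19, section 3.2], valid for any fixed unit vector $v$.

1. We have $Sv=\chi v+\sqrt\chi\,g$, where $\chi\sim\chi^2_{n'}$ and $g$ is an independent standard Gaussian vector in $v^\perp$. The Schur complement $S-Svv^TS/\chi$ is standard Wishart on $v^\perp$, has $n'-1$ degrees of freedom, and is independent of $Sv$.
2. We have $1/(v^TS^{-1}v)\sim\chi^2_{n'-n+1}$.

Fix the algorithm's internal randomness, and treat its output as one more query. We may assume that the queries $v_1,\dots,v_{t+1}$ are orthonormal and that their span contains the output. Let $S_j$ be the Schur complement after eliminating $v_1,\dots,v_j$. Let $r_j$ be the residual of the Galerkin approximation from their span.

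The first $j$ answers determine $S-S_j$ and $r_j$. By induction and fact 1, $S_j$ is conditionally Wishart on the orthogonal complement of the first $j$ queries, with $n'-j$ degrees of freedom. With $v=v_{j+1}$ and $\xi=v^Tr_j$, the next elimination step gives

$$r_{j+1}=r_j-\xi\,\frac{S_jv}{v^TS_jv}=r_j-\xi v-\xi\frac g{\sqrt\chi},$$

where $g$ and $\chi$ now refer to $S_j$. Hence

$$\|r_{j+1}\|_2^2=\|r_j\|_2^2-\xi^2+\xi^2\frac{\|g\|_2^2}{\chi}-2\xi\frac{g^Tr_j}{\sqrt\chi}\ge(\rho^2-o(1))\|r_j\|_2^2.$$

Here $o(1)$ tends to zero in probability, uniformly over the past, because $\|g\|_2^2/\chi\to\rho^2$ and $g^Tr_j/(\sqrt\chi\|r_j\|_2)\to0$.

The squared energy error of the Galerkin approximation is $r_j^TS_j^{-1}r_j$. By fact 2, this equals $(1+o(1))\|r_j\|_2^2/(n'-n)$, including for $j=0$. The relative Galerkin error at $j=t+1$ is therefore at least $\rho^{t+1}-o(1)>\epsilon$. The algorithm's error is no smaller. $\square$

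**Theorem 4.2.** *The following bounds hold.*

(a) *$\mathcal T_{\rm I}\ge\max\{J(\kappa),\,(s-1)J(\gamma)\}$ and $\mathcal T_{\rm II}\ge J(\kappa)$.*

(b) *If $\gamma>1$, there are $c_1,\epsilon_0>0$, depending only on $p$ and $\gamma$, such that $\mathcal T_{\rm II}\ge c_1L^p$ for $\epsilon\le\epsilon_0$.*

*Proof.* (a) For the bound $J(\kappa)$, take every $A^{(i)}=W$ in Problem I. In Problem II, take $B_0=W$ and $B_1=\dots=B_p=0$.

For the other bound, take $Z=\gamma I$, and let $A^{(2)},\dots,A^{(s)}$ be independent matrices from Lemma 4.1 with $\gamma$ in place of $\kappa$. If fewer than $(s-1)J(\gamma)$ products are used, one of these matrices receives fewer than $J(\gamma)$. For each fixed $i$, the other matrices can be regarded as internal randomness. Thus the probability that $A^{(i)}$ receives so few products and its system is solved tends to zero. Sum over $i$.

(b) Let $r\ge1$ be an integer. Index the coordinates by the $n=(r+1)^p$ points $w$ of the grid $\{0,\frac1{pr},\dots,\frac1p\}^p$. Let $b=n^{-1/2}(1,\dots,1)^T$, and let $Q$ be Haar distributed among the orthogonal matrices fixing $b$. Put

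$$B_l=Q\operatorname{diag}(w_l)Q^T\quad(1\le l\le p),\qquad B_0=I-B_1-\dots-B_p.$$

These matrices satisfy the hypotheses of Problem II. With $\tau_l=\mu_l-1$,

$$x(\mu)=\sum_w\frac{y_w}{1+w\cdot\tau},\qquad y_w=n^{-1/2}Qe_w.$$

Suppose an algorithm succeeds with $t$ queries, even if each query $v$ returns all of $B_0v,\dots,B_pv$. Let $V$ be the span of $b$, the queries, and the answers. Then $\dim V\le1+(p+2)t$.

Conditionally on the algorithm's randomness, queries, and answers, the law of $(B_0,\dots,B_p)$ is invariant under conjugation by orthogonal matrices that fix $V$ pointwise. This follows by induction on the queries. The answers to a query $v$ transform equivariantly under the subgroup that also fixes $v$. Conditioning on an equivariant map for a compact group preserves invariance under the stabilizer of its value.

Following [6, 20], apply this to the reflection $O$ that is the identity on $V$ and minus the identity on $V^\perp$. With probability at least $1/3$, the same output is accurate both for the instance and for its reflection. The reflected solutions are $Ox(\mu)$. Since $A(\mu)\succeq I$, (11) bounds the Euclidean errors by $\epsilon$. Hence, for some instance,

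$$\operatorname{dist}(x(\mu),V)=\tfrac12\|x(\mu)-Ox(\mu)\|_2\le\epsilon\qquad\text{for all }\mu\in[1,\gamma]^p.$$

Let $u\perp V$ be a unit vector, and put $\phi(\tau)=u^Tx(\mu)$. This function is holomorphic and bounded by $2$ when all $|\tau_l|<1/2$. It is bounded by $\epsilon$ on $[0,h]^p$, where $h=\min\{\gamma-1,1/4\}$.

By the two-constants theorem [22], a function holomorphic and bounded by $2$ on $|\tau|<1/2$, and bounded by $\epsilon'\le2$ on $[0,h]$, is bounded by $2(\epsilon'/2)^{c_0}$ on $|\tau|\le1/4$. Here $c_0>0$ depends only on $h$. Applying this in each variable gives $|\phi|\le2\epsilon^{c_2}$ when all $|\tau_l|\le1/4$, with $c_2=c_0^p$.

For a multi-index $k$, the coefficient of $\tau^k$ in $\phi$ is a nonzero integer times $u^T\sum_ww^ky_w$. Cauchy's estimates therefore give

$$\operatorname{dist}\Bigl(\sum_ww^ky_w,\;V\Bigr)\le2\cdot4^{pr}\epsilon^{c_2},\qquad 0\le k_1,\dots,k_p\le r.$$

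In one variable $\omega$, the Lagrange polynomials of the grid are $\prod_{i\ne j}(pr\omega-i)/(j-i)$. The absolute values of the coefficients of each sum to at most

$$\frac{((p+1)r)^r}{j!\,(r-j)!}\le(2e(p+1))^r.$$

Taking tensor products isolates each $y_w$, so

$$\operatorname{dist}(y_w,V)\le2\,(8e(p+1))^{pr}\epsilon^{c_2}.$$

Choose $r=\lfloor c_3L\rfloor$ with $c_3>0$ sufficiently small. For small $\epsilon$, the right-hand side is at most $\frac12n^{-1/2}=\frac12\|y_w\|_2$. The vectors $y_w$ are orthogonal. Summing the squared lengths of the projections of $y_w/\|y_w\|_2$ onto $V$ gives $\dim V\ge\frac34(r+1)^p$, which proves (b). $\square$

**Corollary 4.3.** *For sufficiently small $\epsilon$, the following hold.*

(a) *If $\gamma\ge2$, then $\mathcal T_{\rm I}=\Theta((\sqrt\kappa+s\sqrt\gamma)L)$.*

(b) *If $p=1$ and $\kappa\ge2$, then $\mathcal T_{\rm II}=\Theta(\sqrt\kappa L)$. Moreover, for $p=1$,*

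$$\mathcal T_{\rm II}=(1+o(1))\,\tfrac12\sqrt\kappa\,\ln(1/\epsilon)\qquad\text{as }\epsilon\to0\text{ and }\gamma/\kappa\to0.$$

(c) *If $\gamma>1$ and $\kappa\ge2$, then $\mathcal T_{\rm II}=\Theta(\sqrt\kappa L+L^p)$.*

*The implied constants and the threshold for $\epsilon$ are absolute in (a) and (b). In (c), they depend only on $p$ and $\gamma$.*

*Proof.* Combine Theorem 4.2 with Theorem 3.2 for $\theta=1$, and with Theorem 3.5 for $\eta=1$. For the asymptotic formula, divide (17) by $\frac12\sqrt\kappa L$, pass to the limit, and then let $\eta\to0$. $\square$

In the proof of Theorem 4.2(a), the nonseed matrices commute only with the seed. To make all of them commute, place the Wishart matrices in different diagonal blocks, use $\gamma I$ in the remaining blocks, and give $b$ equal weight in each block. The same argument then applies with $\epsilon$ replaced by $\epsilon\sqrt s$.

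## 5. Concluding remarks

In exact arithmetic, common eigenvectors suffice to solve a one-parameter family with the order of matrix-vector products needed for one member. We close with three limitations.

(i) The methods settle a question about the number of products, and we report no numerical experiments. The evaluation (5) can involve severe cancellation, and (13) divides by the small number $\delta$ at every step. We do not know whether comparable counts can be achieved stably.

(ii) The constant $C$ in Theorem 3.5 grows rapidly as $\eta\to0$. When $\gamma$ is comparable to $\kappa$, Corollary 4.3(b) determines the optimal order but not the leading constant.

(iii) Exact commutativity is used in both (5) and (13). The upper bounds do not cover nearly commuting matrices, and the analysis gives no saving for unrelated right-hand sides.
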